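\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,amsfonts}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{assump}{Assumption}

\newcommand{\E}{\mathcal{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Price of Network Feedback Passivation\\ Is an Optimal Transport Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

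\begin{abstract}
This paper determines how much coupling is needed to passivate a connected network of SISO agents of which only the output passivity indices are known. Relative-output gains can do so exactly when the indices have a positive sum. In that case, we prove that the least total gain is the cost of shipping passivity, with losses, from the agents with a surplus to those with a shortage. Given bounds on the optimal relative outputs, half of this cost is also the least worst-case loss that any strongly convexifying regularizer causes in the network optimization problem. Nonnegative time-varying gains cannot be cheaper on average. When the target relative outputs are known, a local law that knows neither the graph nor the indices attains the optimal average, and the outputs converge in time-averaged mean square. For independent indices in $[-1,1]$ with mean $\eps>0$, the expected gain per agent, outside an event of exponentially small probability, is $O(\eps^{-3})$ on every connected graph, whatever its size. If the variances are bounded below, its exact order for small $\eps$ is $\eps^{-3}$ on long paths, $\eps^{-1}\log(1/\eps)$ on large square grids, and $\eps^{-1}$ on large grids of higher dimension.
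\end{abstract}

\section{Introduction}\label{sec.Intro}
Passivity is a standard tool in cooperative control, because it reduces the analysis of a large network to a property of each component \cite{Arcak2007}. Its equilibrium-independent variants \cite{Hines2011,Burger2014} also predict where the network settles. If the agents and the controllers are maximal equilibrium-independent passive (MEIP), then the steady-states of a diffusively-coupled network solve a convex network optimization problem \cite{Burger2014}.

Agents with a shortage of passivity destroy both the convergence proof and the convexity. One remedy is to close a loop around every agent \cite{Jain2018,Sharf2019Geo}. Sharf and Zelazo \cite{Sharf2019} showed that the edges can do this work instead. A quadratic penalty on the relative outputs convexifies the problem, and the matching feedback passivates the agents, provided that the passivity indices have a positive sum. This settles feasibility but leaves the cost open. Their design puts one gain on all edges, proportional to the inverse square of the algebraic connectivity, a factor of order $n^4$ on a path with $n$ agents. They observe that the feedback visibly distorts the steady-state, and they ask for a finer design with edge-dependent gains. Later work connects network passivation to structural rank \cite{Belabbas2021}, and gives sufficient edgewise conditions for compensating a shortage of input passivity \cite{Su2025,Su2026}. To our knowledge, it has remained unknown how much gain and distortion are unavoidable, and whether the approach scales to large networks.

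We show that one quantity $C(\rho)$, which depends on the vector $\rho$ of indices and on the graph metric, answers these questions. For a connected graph and a positive index sum, the results are the following.

First, the least total gain $C(\rho)$ is the value of an explicit transport problem, and the edges of a spanning tree suffice (Theorem~\ref{thm.Transport}). Second, the resulting quadratic penalty is minimax among all regularizers that make the problem strongly convex, including nonlinear ones and ones that use absolute outputs. Over all problems whose optimal relative outputs obey given bounds, the least worst-case loss is $C(\rho)/2$ (Theorem~\ref{thm.Loss}). Third, no rule for varying nonnegative gains in time works for all agents with these indices at an average cost below $C(\rho)$ (Theorem~\ref{thm.Converse}). When the target relative outputs are known, as in consensus and formation control, a model-free law on each edge attains this average (Theorem~\ref{thm.Adaptive}).

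Lastly, we evaluate $C(\rho)$ for independent bounded indices with mean $\eps>0$ (Theorem~\ref{thm.Random}). Outside an exponentially unlikely event, the expected cost per agent is bounded over all connected graphs of all sizes. For variances bounded below, we find its exact order as $\eps\to0$ on large graphs with volume growth of any dimension $d\neq2$, and on the square grid. Edge-dependent gains are essential here, since on such graphs a uniform gain must diverge with the size (Proposition~\ref{prop.Uniform}). The critical dimension is two, as it is for network coherence \cite{Bamieh2012}.

Several ideas come from other areas. Optimal edge weights for eigenvalue problems are dual to Lipschitz embeddings \cite{Sun2006,Goring2008}, and the equality between the least gain and the maximum in Theorem~\ref{thm.Transport} can also be obtained from the exact semidefinite relaxations of \cite{Kim2003}. Optimal conductivities for a prescribed source were linked to mass transport in \cite{Bouchitte2001}, and our lossy plans are a form of the semi-couplings of \cite{Chizat2018}. Theorem~\ref{thm.Converse} uses a graph version of the time-averaging inequality of \cite{Hutson2001}. The adaptive law combines edge-based adaptation \cite{DeLellis2009} with the reinforcement and decay of Physarum models \cite{Tero2007,Bonifaci2012}. The probabilistic estimates build on the theory of random matching \cite{Dudley1969,AKT1984,Bobkov2021}.

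Section~\ref{sec.Back} recalls the framework and poses the problem, and Section~\ref{sec.Opt} solves it. Section~\ref{sec.Random} treats random networks, Section~\ref{sec.Case} returns to the traffic model of \cite{Sharf2019}, and Section~\ref{sec.Conc} concludes.

\paragraph*{Notations}
Throughout, $\G=(\V,\EE)$ is a connected undirected graph with $n\ge2$ vertices and incidence matrix $\E\in\R^{n\times|\EE|}$. We write $L_\beta=\E\diag(\beta)\E^T$, and $\one$ is the all-one vector. Every edge has a length $\ell_e>0$, and $\dist$ is the shortest-path metric. The set of $f\in\R^n$ with $|f_i-f_j|\le\ell_e$ on each edge $e=\{i,j\}$ is denoted by $\Lip$. These are the $1$-Lipschitz functions for $\dist$. The set $\Lip$ is closed under pointwise maxima and minima, and a $1$-Lipschitz function on $Q\subseteq\V$ extends to an element of $\Lip$ by $i\mapsto\min_{j\in Q}\{f_j+\dist(i,j)\}$. Probability and expectation are $\Prob$ and $\Ex$, and $\|X\|_p=(\Ex|X|^p)^{1/p}$.

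\section{Passivity and Network Regularization}\label{sec.Back}
Each vertex carries a SISO state-space system $\Sigma_i:u_i\mapsto y_i$, and each edge carries a SISO controller $\Pi_e:\zeta_e\mapsto\mu_e$. The network $(\G,\Sigma,\Pi)$ is formed by $\zeta=\E^Ty$ and $u=-\E\mu$. Steady-state values are set in roman type. A system is MEIP if it is passive with respect to each of its steady-state input-output pairs, and these pairs form a maximally monotone relation \cite{Burger2014}.

\begin{assump}\label{assump.1}
The controllers are MEIP. The steady-state pairs of $\Sigma_i$ are given by $\mathrm u_i=k_i^{-1}(\mathrm y_i)$ for a continuous function $k_i^{-1}:\R\to\R$. There is an index $\rho_i\in\R$ such that each of these pairs has a storage function $S_i\ge0$ with
\begin{align}\label{eq.Diss}
\dot S_i\le(u_i-\mathrm u_i)(y_i-\mathrm y_i)-\rho_i(y_i-\mathrm y_i)^2.
\end{align}
\end{assump}

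Agent $i$ has a surplus of passivity if $\rho_i>0$ and a shortage if $\rho_i<0$. We put $R=\diag(\rho)$ and $s=\sum_i\rho_i$. Let $K_i^\star$ be a primitive of $k_i^{-1}$, and let $\Gamma_e$ be a closed convex function whose subdifferential is the steady-state relation of $\Pi_e$. The optimal potential problem of \cite{Burger2014} is to minimize
\begin{align}\tag{OPP}\label{OPP}
F(\mathrm y)=\sum_{i\in\V}K_i^\star(\mathrm y_i)+\sum_{e\in\EE}\Gamma_e\big((\E^T\mathrm y)_e\big).
\end{align}
Evaluating \eqref{eq.Diss} at a second steady-state shows that $K_i^\star(\mathrm y_i)-\frac12\rho_i\mathrm y_i^2$ is convex. The function $F$ itself need not be convex.

\begin{thm}[\cite{Sharf2019}]\label{thm.SZ}
Let Assumption~\ref{assump.1} hold. If $R+L_\beta\succ0$, then the feedback $u=v-L_\beta y$ makes the agents output-strictly passive from $v$ to $y$ at each steady-state. With $v=-\E\mu$, the steady-state outputs then minimize $F(\mathrm y)+\frac12\mathrm y^TL_\beta\mathrm y$. Gains with $R+L_\beta\succ0$ exist if and only if $s>0$.
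\end{thm}

When only the indices are known, the matrix condition cannot be weakened. Indeed, it is necessary for $u=-L_\beta y$ to stabilize the linear agents
\begin{align}\label{eq.Linear}
\dot y_i=-\rho_iy_i+u_i
\end{align}
asymptotically. Replacing a negative gain by zero preserves the condition. This leads to the object of our study.

\begin{defn}
A vector $\beta\ge0$ is \emph{passivating} if $R+L_\beta\succ0$. Its cost is $J(\beta)=\sum_e\ell_e^2\beta_e$. The \emph{price of passivation} is
\[
C(\rho)=\inf\{J(\beta):\ \beta\text{ is passivating}\}.
\]
\end{defn}

With unit lengths, $J$ is the total gain. Other lengths describe links of unequal cost, and in Section~\ref{subsec.Loss} they are bounds on the relative outputs.

\section{Optimal Network Passivation}\label{sec.Opt}

\subsection{Passivation as a Transport Problem}
Consider a surplus $a$ at agent $i$ and a smaller shortage $b$ at agent $j$. The identity
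\begin{align}\label{eq.Pair}
ay_i^2-by_j^2+\frac{ab}{a-b}(y_i-y_j)^2=\frac{(ay_i-by_j)^2}{a-b}
\end{align}
shows that a gain $ab/(a-b)$ between them cancels the shortage. We read this as a shipment, in which $a$ is sent and $b$ arrives. A small loss in transit requires a large gain.

\begin{defn}
A \emph{plan} is a set of pairs $(i,j)$ with $\rho_i>0>\rho_j$, together with numbers $a_{ij}>b_{ij}>0$, such that
\[
\sum_ja_{ij}\le\rho_i\ \text{ if }\rho_i>0,\qquad\sum_ib_{ij}=|\rho_j|\ \text{ if }\rho_j<0.
\]
\end{defn}

The next theorem shows that no passivating design is cheaper than a superposition of such shipments.

\begin{thm}\label{thm.Transport}
Suppose that $s>0$. Then
\begin{align}
C(\rho)&=\min_{\mathrm{plans}}\ \sum_{(i,j)}\frac{a_{ij}b_{ij}}{a_{ij}-b_{ij}}\,\dist(i,j)^2\label{eq.Primal}\\
&=\max_{\phi\in\Lip}\ \Big(-\sum_i\rho_i\phi_i^2\Big).\label{eq.Dual}
\end{align}
Moreover, some $\beta^\star\ge0$ supported on a forest satisfies $R+L_{\beta^\star}\succeq0$ and $J(\beta^\star)=C(\rho)$. It becomes passivating when any $\eta>0$ is added on the edges of any spanning tree.
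\end{thm}

\begin{proof}
Write $q(\phi)=-\sum_i\rho_i\phi_i^2$. If $\beta$ is passivating and $\phi\in\Lip$, then $q(\phi)\le\phi^TL_\beta\phi\le J(\beta)$. Hence $q\le C(\rho)$ on $\Lip$.

Next, take any plan and put $g_{ij}=a_{ij}b_{ij}/(a_{ij}-b_{ij})$. For each pair, choose a shortest path from $i$ to $j$ and give each edge $e$ on it the gain $g_{ij}\dist(i,j)/\ell_e$. These gains cost $g_{ij}\dist(i,j)^2$. By the Cauchy--Schwarz inequality along the path, for every $y$ and $\zeta=\E^Ty$,
\[
g_{ij}\dist(i,j)\sum_{e\in\mathrm{path}}\zeta_e^2/\ell_e\ \ge\ g_{ij}(y_i-y_j)^2.
\]
Let $\beta$ be the sum of these gains over all pairs. Summing \eqref{eq.Pair} and using the constraints of the plan gives $R+L_\beta\succeq0$. After $\eta>0$ is added on a spanning tree, the quadratic form can vanish only on multiples of $\one$, and its value at $\one$ is $s>0$. The new gains are therefore passivating. Letting $\eta\to0$ shows that $C(\rho)$ is at most the cost of the plan.

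It remains to find a plan, routed on a forest, whose cost is $q(\phi)$ for some $\phi\in\Lip$. Elements of $\Lip$ have uniformly bounded oscillation and $s>0$, so $q$ tends to $-\infty$ at infinity in $\Lip$. Let $\phi$ be a maximizer. Replacing it by its entrywise absolute value, we may take $\phi\ge0$. We claim that $\phi_j>0$ whenever $\rho_j<0$. The function equal to $\min_e\ell_e$ at $j$ and to zero elsewhere lies in $\Lip$. If $\phi_j$ were zero, the pointwise maximum of this function and $\phi$ would have a larger value of $q$.

Put $m_i=\rho_i\phi_i$. As $\Lip$ is convex, first-order optimality says that $\phi$ also solves the linear program $\max_{f\in\Lip}(-m^Tf)$. Testing with $f=\phi\pm\one$ gives $\sum_im_i=0$. This program is dual to the uncapacitated minimum-cost flow problem with net outflow $m_i$ at vertex $i$ and cost $\ell_e$ per unit of flow in either direction \cite{Rockafellar1984}. Take a basic optimal flow, which is supported on a forest. By complementary slackness, $\phi$ increases by $\ell_e$ along each edge that carries flow.

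Decompose the flow into amounts $\pi_{ij}>0$, carried along paths of the forest from vertices with $m_i>0$ to vertices with $m_j<0$. The length of such a path is $\phi_j-\phi_i\le\dist(i,j)$. It is thus a shortest path, and $\phi_j-\phi_i=\dist(i,j)$. Define
\[
a_{ij}=\pi_{ij}/\phi_i,\qquad b_{ij}=\pi_{ij}/\phi_j.
\]
Then $a_{ij}>b_{ij}>0$. We have $\sum_ja_{ij}=\rho_i$ if $m_i>0$, and $\sum_ib_{ij}=|\rho_j|$ if $m_j<0$. By the claim, the latter covers all agents with a shortage, so this is a plan. Here $g_{ij}=\pi_{ij}/(\phi_j-\phi_i)$, so its cost is
\[
\sum_{(i,j)}\pi_{ij}(\phi_j-\phi_i)=-m^T\phi=q(\phi).
\]
Routing it along the forest gives $\beta^\star$.
\end{proof}

\begin{rem}
Problem \eqref{eq.Primal} is convex, since $ab/(a-b)=b+b^2/(a-b)$. By \eqref{eq.Dual}, $C$ is a convex function of $\rho$ with subgradient $(-\phi_i^2)_i$. Thus $\phi_i^2$ is the marginal value of passivity at agent $i$.
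\end{rem}

The hybrid scheme of \cite{Sharf2019} lets the agents in a set $\V_{sr}$ apply self-feedback, which raises their indices by arbitrary amounts $\alpha_i\ge0$. When no agent has a surplus, the best placement of these agents is exactly a weighted $k$-means problem in the graph metric.

\begin{cor}\label{cor.Hybrid}
Suppose that $\rho\le0$ and $\V_{sr}\neq\emptyset$. Then, over all $\alpha\ge0$ supported on $\V_{sr}$,
\[
\inf_\alpha C(\rho+\alpha)=\sum_j|\rho_j|\,\dist(j,\V_{sr})^2.
\]
\end{cor}
\begin{proof}
For the lower bound, take $\phi=\dist(\cdot,\V_{sr})$ in \eqref{eq.Dual}. For the upper bound, serve each $j\notin\V_{sr}$ with $\rho_j<0$ from a nearest $i\in\V_{sr}$, with $b_{ij}=|\rho_j|$, and let $a_{ij}\to\infty$.
\end{proof}

Near the threshold $s=0$ almost nothing may be lost in transit, and ordinary mass transport appears. For a nonempty $Q\subseteq\V$, define the seminorm
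\[
W_Q(x)=\max\Big\{\sum_{i\in Q}x_if_i:\ f\in\Lip,\ \sum_{i\in Q}f_i=0\Big\}.
\]
It is unchanged when a constant is added to $x$. By flow duality, it is the $1$-Wasserstein cost of levelling $x$ to its average over $Q$.

\begin{prop}\label{prop.Critical}
Let $Q\subseteq\V$ have diameter at most $D$ in the metric $\dist$, and suppose that $s_Q=\sum_{i\in Q}\rho_i>0$. Write $W=W_Q(\rho)$. Then
\begin{align}\label{eq.Cell}
-\sum_{i\in Q}\rho_i\phi_i^2\le\frac{W^2}{s_Q}+2DW\quad\text{for all }\phi\in\Lip.
\end{align}
If $Q=\V$, then $|C(\rho)-W^2/s|\le2DW$.
\end{prop}
\begin{proof}
We may assume that $\phi\ge0$. Let $h=\min_Q\phi$. The function $\phi^2$ is $2(h+D)$-Lipschitz on $Q$. Splitting $\rho$ into its average over $Q$ and the remainder, we bound the left side of \eqref{eq.Cell} by $-s_Qh^2+2(h+D)W$. Maximizing over $h$ gives \eqref{eq.Cell}, and with it the upper bound on $C(\rho)$.

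For the lower bound, note that for $h\ge0$,
\begin{align}\label{eq.Test}
f\in\Lip,\ f\ge0\quad\Longrightarrow\quad\phi=\sqrt{h^2+2hf}\in\Lip,
\end{align}
because $t\mapsto\sqrt{h^2+2ht}$ is $1$-Lipschitz on $[0,\infty)$. Choose $f\in\Lip$ with $0\le f\le D$ and $-\sum_i(\rho_i-s/n)f_i=W$. Then $-\sum_i\rho_i\phi_i^2\ge-sh^2+2h(W-sD)$, and $h=W/s$ finishes the proof.
\end{proof}

\subsection{Optimal Regularization}\label{subsec.Loss}
Regularization moves the steady-state away from the minimizer of \eqref{OPP}. We now ask how small the resulting loss can be made by a designer who knows the indices, and who knows that the optimal relative outputs satisfy $|\zeta_e|\le\ell_e$.

Let $\mathcal F$ be the set of functions of the form \eqref{OPP} that attain a finite minimum at a point of $\Lip$. Here each $K_i^\star(\mathrm y_i)-\frac12\rho_i\mathrm y_i^2$ is convex and differentiable, and each $\Gamma_e:\R\to\R\cup\{+\infty\}$ is closed and convex. A \emph{regularizer} is any $\Psi:\R^n\to\R$ for which $\frac12\mathrm y^TR\mathrm y+\Psi(\mathrm y)$ is strongly convex. For $F\in\mathcal F$, the function $F+\Psi$ then has a unique minimizer $\mathrm y^\Psi$, and we define
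\[
\mathrm{Loss}(\Psi)=\sup_{F\in\mathcal F}\big\{F(\mathrm y^\Psi)-\min F\big\}.
\]
This class contains the agent-wise regularizers of \cite{Jain2018}, the network-only and hybrid regularizers of \cite{Sharf2019}, and nonquadratic ones that ignore the graph.

\begin{thm}\label{thm.Loss}
Suppose that $s>0$. Every regularizer satisfies $\mathrm{Loss}(\Psi)\ge\frac12C(\rho)$. If $\beta$ is passivating, then $\Psi(\mathrm y)=\frac12\mathrm y^TL_\beta\mathrm y$ satisfies $\mathrm{Loss}(\Psi)\le\frac12J(\beta)$. Hence $\inf_\Psi\mathrm{Loss}(\Psi)=\frac12C(\rho)$.
\end{thm}
\begin{proof}
Let $\Psi$ be the quadratic regularizer, and let $\mathrm y^\star\in\Lip$ minimize $F$. Since $\Psi\ge0$,
\[
F(\mathrm y^\Psi)\le F(\mathrm y^\star)+\Psi(\mathrm y^\star)\le\min F+\tfrac12J(\beta).
\]

Now let $\Psi$ be any regularizer, and let $c$ be a subgradient of $\frac12\mathrm y^TR\mathrm y+\Psi(\mathrm y)$ at $0$. Take $K_i^\star=\frac12\rho_i\mathrm y_i^2-c_i\mathrm y_i$, and let $\Gamma_e$ be zero on $[-\ell_e,\ell_e]$ and $+\infty$ elsewhere. The domain of $F$ is $\Lip$, and $F$ is coercive because $s>0$, so $F\in\mathcal F$. By the choice of $c$ we have $\mathrm y^\Psi=0$, where $F$ vanishes. If $\phi$ attains \eqref{eq.Dual}, then
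\[
\min F\le\tfrac12\big(F(\phi)+F(-\phi)\big)=-\tfrac12C(\rho).\qedhere
\]
\end{proof}

In particular, when $s>0$, giving every agent access to its own output does not reduce the worst-case loss.

\subsection{Adaptive Passivation}
One might hope to pay less by moving a small amount of gain around the network, to wherever the outputs are growing. The linear agents \eqref{eq.Linear} already rule this out. We write $\bar\beta(T)=\frac1T\int_0^T\beta(t)\,dt$.

\begin{thm}\label{thm.Converse}
Suppose that $s>0$. Consider the agents \eqref{eq.Linear} with $y_i(0)>0$ for all $i$ and $u=-L_{\beta(t)}y$, where $\beta(t)\ge0$ is any locally integrable signal. If $\int_0^T|y|^2dt=O(T)$, then
\[
\liminf_{T\to\infty}J(\bar\beta(T))\ge C(\rho).
\]
\end{thm}
\begin{proof}
The matrix $-(R+L_{\beta(t)})$ has nonnegative off-diagonal entries, so all $y_i(t)$ remain positive. For any $\phi\in\R^n$, the inequality of arithmetic and geometric means gives the discrete Picone inequality
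\[
(y_i-y_j)\Big(\frac{\phi_i^2}{y_i}-\frac{\phi_j^2}{y_j}\Big)\le(\phi_i-\phi_j)^2.
\]
It follows that $\frac{d}{dt}\sum_i\phi_i^2\log y_i\ge-\phi^T(R+L_{\beta(t)})\phi$. On the other hand, $\frac d{dt}|y|^2\le2\max_i|\rho_i|\,|y|^2$, so $|y(T)|^2=O(T)$. Integrating, we obtain
\begin{align}\label{eq.Average}
\phi^T(R+L_{\bar\beta(T)})\phi\ge-|\phi|^2\,O(T^{-1}\log T).
\end{align}
If $\phi$ attains \eqref{eq.Dual}, the left side is at most $J(\bar\beta(T))-C(\rho)$.
\end{proof}

The theorem does not restrict how $\beta(t)$ is generated. It applies to centralized rules with full knowledge of the model. It also applies to nonlinear couplings that preserve the sign of $\zeta_e$, with $\beta_e$ the ratio of output to input. We now show that none of this knowledge is needed to attain the bound.

Suppose that $(\G,\Sigma,\Pi)$ has a steady-state with output $\mathrm y$, and that each edge knows its own entry of $\zeta^\star=\E^T\mathrm y$. For example, given any formation $\zeta^\star=\E^Tz$, take the controllers $\dot\mu_e=\zeta_e-\zeta_e^\star$. The continuous function $t\mapsto\sum_ik_i^{-1}(z_i+t)$ has slope at least $s>0$, so it has a zero. At that zero the vector of inputs lies in the range of $\E$, which gives the required steady-state.

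Let $\delta(t)>0$ be a continuously differentiable function that decreases to zero. We apply $u=-\E\mu-\E\diag(\beta)(\zeta-\zeta^\star)$, where
\begin{align}\label{eq.Law}
\dot\beta_e=\beta_e\Big(\frac{(\zeta_e-\zeta_e^\star)^2}{\delta\,\ell_e^2}-1\Big)+\delta,\qquad\beta_e(0)\ge\delta(0).
\end{align}
Let $S$ be the sum of the storage functions of all agents and controllers at the steady-state.

\begin{thm}\label{thm.Adaptive}
Let Assumption~\ref{assump.1} hold with $s>0$, let $\mathrm y$ and $\zeta^\star$ be as above, and consider a closed-loop solution on $[0,\infty)$. In each of the following cases,
\begin{align}\label{eq.Optimal}
\limsup_{T\to\infty}J(\bar\beta(T))\le C(\rho).
\end{align}
\begin{itemize}
\item[i)] We take $\delta(t)=1/\log(3+t)$. Then also $\frac1T\int_0^T|y-\mathrm y|^2dt\to0$.
\item[ii)] For some $\lambda>0$, the dissipation inequality of each agent and controller remains true when $\lambda$ times its storage function is subtracted from the right side, and $\dot\delta/\delta\to0$. Then also $S(t)=O(\delta\log(1/\delta))$, which tends to zero.
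\end{itemize}
\end{thm}
\begin{proof}
We have $\frac d{dt}(\beta_e-\delta)\ge-(\beta_e-\delta)$, so $\beta_e\ge\delta$ at all times. Put $\tilde y=y-\mathrm y$. Adding the dissipation inequalities gives $\dot S\le-\tilde y^T(R+L_{\beta(t)})\tilde y$. Fix a passivating $\beta^\circ$ with positive entries, and let $\kappa>0$ be the least eigenvalue of $R+L_{\beta^\circ}$. The cost $J(\beta^\circ)$ can be taken arbitrarily close to $C(\rho)$. The function
\[
U=\sum_e\ell_e^2\Big(\beta_e-\beta_e^\circ-\beta_e^\circ\log\frac{\beta_e}{\beta_e^\circ}\Big)
\]
is nonnegative, and \eqref{eq.Law} gives
\[
\dot U\le\delta^{-1}\tilde y^T(L_\beta-L_{\beta^\circ})\tilde y+J(\beta^\circ)-J(\beta)+\delta J(\one).
\]
Therefore
\begin{align}\label{eq.Key}
\dot S+\delta\dot U\le-\kappa|\tilde y|^2+\delta\big(J(\beta^\circ)-J(\beta)+\delta J(\one)\big).
\end{align}

i) Since $\dot\delta U\le0$, the right side of \eqref{eq.Key} also bounds the derivative of $S+\delta U\ge0$. As $\delta$ is decreasing, integration yields
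\begin{multline*}
\kappa\int_0^T|\tilde y|^2dt+T\delta(T)J(\bar\beta(T))\\
\le O(1)+J(\beta^\circ)\int_0^T\delta\,dt+J(\one)\int_0^T\delta^2dt.
\end{multline*}
The right side is $(J(\beta^\circ)+o(1))\,T\delta(T)$. Both claims follow.

ii) Now \eqref{eq.Key} has the additional term $-\lambda S$ on the right. Put $V=S/\delta+U$. Once $\dot\delta/\delta\ge-\lambda/2$, we have
\[
\dot V\le-\tfrac\lambda2\,S/\delta-J(\beta)+J(\beta^\circ)+\delta J(\one).
\]
Integrating and using $V\ge0$ gives \eqref{eq.Optimal}. Since $\beta_e\ge\delta$, we also have $U\le J(\beta)+O(\log(1/\delta))$ for large $t$. Hence $\dot V\le-\min\{\lambda/2,1\}V+O(\log(1/\delta))$. The function $\log(1/\delta)$ is increasing, so $V=O(\log(1/\delta))$, and $S\le\delta V$ finishes the proof.
\end{proof}

\begin{rem}
By \eqref{eq.Key}, $S+\delta U$ grows at most linearly, so there is no finite escape when the storage functions are proper. For the agents \eqref{eq.Linear} with $\mu=0$, $\zeta^\star=0$ and $y(0)>0$, case i) and \eqref{eq.Average} show that every limit point $\beta$ of $\bar\beta(T)$ satisfies $R+L_\beta\succeq0$ and $J(\beta)=C(\rho)$. The edges thus find optimal gains without exchanging any messages.
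\end{rem}

\section{Passivation of Random Networks}\label{sec.Random}
The price can be large when all of the surplus lies far from the shortage. We now show that it is moderate when the agents are mixed at random, as in the case study of \cite{Sharf2019}. In this section all edges have unit length.

\begin{assump}\label{assump.2}
The indices $\rho_i$ are independent random variables with values in $[-1,1]$, common mean $\eps\in(0,\frac12]$, and variance at least $\sigma^2>0$.
\end{assump}

Passivation may be impossible with positive probability, so we restrict to the event $\mathcal A=\{s\ge\eps n/2\}$. Hoeffding's inequality gives, for every $Q\subseteq\V$,
\begin{align}\label{eq.Hoeffding}
\Prob\big(s_Q<\eps|Q|/2\big)\le\exp(-\eps^2|Q|/8).
\end{align}
Thus $\mathcal A$ fails with probability at most $\exp(-\eps^2n/8)$. The \emph{price per agent} is $\bar C=\frac1n\Ex[C(\rho);\mathcal A]$, the expectation being taken over $\mathcal A$ only.

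Let $B(i,r)$ be the closed ball of radius $r$ about $i$. For a real $d\ge1$ and constants $0<c_0\le1\le c_1$, consider the growth conditions
\begin{align}
|B(i,r)|&\ge\min\{n,c_0r^d\}&&\text{for all }i\text{ and }r>0,\label{eq.Lower}\\
|B(i,r)|&\le c_1r^d&&\text{for all }i\text{ and }r\ge1.\label{eq.Upper}
\end{align}
Every connected graph satisfies \eqref{eq.Lower} with $d=c_0=1$. The grid $\{1,\dots,N\}^d$ satisfies both conditions, with constants that depend only on $d$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive factors that depend only on $d$, $c_0$, $c_1$ and $\sigma$.

\begin{thm}\label{thm.Random}
Let Assumption~\ref{assump.2} and \eqref{eq.Lower} hold. If $d=2$, suppose that $\G$ is a square grid. Define
\[
\Theta_d(\eps)=\begin{cases}\eps^{1-4/d},&1\le d<2,\\ \eps^{-1}\log(1/\eps),&d=2,\\ \eps^{-1},&d>2.\end{cases}
\]
\begin{itemize}
\item[i)] For every $n$, we have $\bar C\le K\Theta_d(\eps)$, where $K$ depends only on $d$ and $c_0$. In particular, $\bar C\le K\eps^{-3}$ on every connected graph, with $K$ an absolute constant.
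\item[ii)] If $d<2$, suppose also \eqref{eq.Upper}. There is $\eps_0>0$, depending only on $d,c_0,c_1,\sigma$, such that $\bar C\gtrsim\Theta_d(\eps)$ whenever $\eps\le\eps_0$ and $n\ge\eps^{-3}$.
\end{itemize}
\end{thm}

The reason is that a group needs about $\eps^{-2}$ agents before its mean surplus outweighs its fluctuations. Passivity must therefore be levelled over distances of order $\eps^{-2/d}$, and Proposition~\ref{prop.Critical} converts the cost of doing so into gain.

We write $\xi_i=\rho_i-\eps$. For every $x\in\R^n$,
\begin{align}\label{eq.Moments}
\|x^T\xi\|_4\le3|x|,\qquad\Ex|x^T\xi|\gtrsim|x|.
\end{align}
The first bound follows by expanding the fourth power and using $|\xi_i|\le2$. The second follows from the first and H\"older's inequality $\|X\|_2^3\le\|X\|_1\|X\|_4^2$.

\subsection{Transport at Each Scale}
We first divide the graph into cells of controlled size, starting from the usual nested nets \cite{Christ1990}. The cells need not be connected.

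\begin{lem}\label{lem.Cells}
Suppose \eqref{eq.Lower}. There are successively coarser partitions $\mathcal P_0,\dots,\mathcal P_{j_1}$ of $\V$, from the singletons to $\{\V\}$, such that each $Q\in\mathcal P_j$ has diameter at most $3\cdot4^j$ and $|Q|\asymp4^{jd}$. Under Assumption~\ref{assump.2}, each $Q\in\mathcal P_j$ satisfies
\begin{align}\label{eq.Chain}
\|W_Q(\rho)\|_4\lesssim|Q|\sum_{k<j}4^{k(1-d/2)}.
\end{align}
The hidden factors depend only on $d$ and $c_0$.
\end{lem}
\begin{proof}
Let $\mathcal N_0=\V$, and let $\mathcal N_j$ be a maximal subset of $\mathcal N_{j-1}$ with mutual distances at least $4^j$. Give each point of $\mathcal N_{j-1}$ a nearest point of $\mathcal N_j$ as its parent. The \emph{region} of $z\in\mathcal N_j$ is the set of vertices whose ancestor at level $j$ is $z$. A vertex is at distance less than $4^{j+1}/3$ from that ancestor, so regions have diameter at most $3\cdot4^j$. If $j\ge1$ and $\dist(i,z)\le4^j/6$, then the ancestor of $i$ at level $j-1$ is at distance less than $4^j/2$ from $z$, so its parent is $z$. Hence each region has at least $\min\{n,v_j\}$ vertices, where $v_j=c_0(4^j/6)^d\le4^{jd}$.

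Let $j_1$ be the first level with $v_{j_1}>n$. For $j<j_1$ we construct $\mathcal P_j$ so that each cell lies in a region of level $j$ and has size between $v_j$ and $3\cdot4^{jd}$. The singletons do this for $j=0$. For $j\ge1$, the cells of $\mathcal P_{j-1}$ have size at most $3\cdot4^{(j-1)d}\le4^{jd}$. Within each region, collect these cells into groups, closing a group as soon as its size reaches $v_j$, and add any remainder to the last closed group. Each group has size at most $2v_j+4^{jd}\le3\cdot4^{jd}$, as required. At level $j_1$ the only region is $\V$, and $v_{j_1-1}\le n<v_{j_1}$. So $\mathcal P_{j_1}=\{\V\}$ also has the stated properties.

Now let $Q\in\mathcal P_j$, and let $f\in\Lip$ have zero sum on $Q$. Let $f^{(k)}$ be obtained by averaging $f$ over each cell of $\mathcal P_k$. On $Q$ we have $f=\sum_{k<j}(f^{(k)}-f^{(k+1)})$. The $k$-th term is constant on the cells of $\mathcal P_k$ and bounded by $3\cdot4^{k+1}$. Thus
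\[
W_Q(\rho)=W_Q(\xi)\le\sum_{k<j}3\cdot4^{k+1}\sum_{Q'\in\mathcal P_k,\,Q'\subseteq Q}\Big|\sum_{i\in Q'}\xi_i\Big|.
\]
By \eqref{eq.Moments}, the innermost sum has $L^4$ norm at most $3|Q'|^{1/2}\lesssim|Q'|4^{-kd/2}$, and \eqref{eq.Chain} follows.
\end{proof}

In the plane \eqref{eq.Chain} is not sharp. There we use the following result of Ajtai, Koml\'os and Tusn\'ady \cite{AKT1984}. For two independent samples of $N$ uniform points in the unit square, the least total Euclidean length of a matching between them is at least $c\sqrt{N\log N}$ with probability tending to one, where $c>0$ is absolute.

\begin{lem}\label{lem.Plane}
Let Assumption~\ref{assump.2} hold, and let $H$ be an $m\times m$ subsquare of a square grid, with $m\ge2$. For every nonempty $Q\subseteq H$, the norm $\|W_Q(\rho)\|_4$ is at most an absolute constant times $m^2\sqrt{\log m}$. If $m$ exceeds an absolute constant, then $\Ex W_H(\rho)\gtrsim m^2\sqrt{\log m}$.
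\end{lem}
\begin{proof}
Let $L$ be the Laplacian of $H$, and $L^+$ its pseudoinverse. The eigenvalues of $L$ are
\[
4\sin^2\frac{\pi a}{2m}+4\sin^2\frac{\pi b}{2m}\ \ge\ \frac{4(a^2+b^2)}{m^2},\quad0\le a,b<m,
\]
so $\mathrm{tr}\,L^+=O(m^2\log m)$. The restriction to $H$ of any $f\in\Lip$ satisfies $f^TLf\le2m^2$. By the Cauchy--Schwarz inequality,
\begin{align}\label{eq.Sobolev}
W_H(x)^2\le2m^2\,x^TL^+x.
\end{align}
We have $W_Q(\rho)=W_H(P\xi)$, where $P$ is the orthogonal projection onto the vectors supported on $Q$ with zero sum. Expanding $L^+$ in orthonormal eigenvectors and applying \eqref{eq.Moments} to each gives $\|(P\xi)^TL^+P\xi\|_2\le9\,\mathrm{tr}\,L^+$. This proves the upper bound.

For the lower bound, let $X_k,Y_k$, $k\le m^2$, be independent uniform vertices of $H$, and let $\mathbf e_i$ denote the standard basis vectors. By flow duality, $W_H(\sum_k(\mathbf e_{X_k}-\mathbf e_{Y_k}))$ is the least length of a matching between the two samples. They can be obtained by scaling uniform points of the unit square by $m$ and rounding. Rounding changes the Euclidean length of a matching by $O(m^2)$, and the grid metric dominates the Euclidean one. By \cite{AKT1984}, the expected length is therefore at least $c'm^2\sqrt{\log m}$ for large $m$, with $c'>0$ absolute.

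Multiplying the $k$-th term by an independent uniform sign $\omega_k$ does not change the law of the sum. So $Z=\sum_k\omega_k\mathbf e_{X_k}$ satisfies
\[
\Ex W_H(Z)\ge\tfrac12c'm^2\sqrt{\log m}.
\]
The law of $Z$ is invariant under changing the sign of any coordinate, and $\Ex Z_i^4\le4$. Write $Z=Z'+Z''$, where $Z''$ keeps the entries of modulus larger than $M$. The entries of $Z''$ are centered and uncorrelated, with variance at most $4/M^2$. By \eqref{eq.Sobolev}, a large absolute constant $M$ gives $\Ex W_H(Z'')\le\frac14c'm^2\sqrt{\log m}$.

Let $\theta$ be a vector of independent uniform signs. The function $t\mapsto\Ex W_H((t_i\theta_i)_i)$ is convex and even in each $t_i$, hence nondecreasing in each $|t_i|$. It follows that
\[
M\,\Ex W_H(\theta)\ge\Ex W_H(Z')\ge\tfrac14c'm^2\sqrt{\log m}.
\]
Finally, let $\xi'$ be an independent copy of $\xi$. Then $\xi-\xi'$ has the law of $(|\xi_i-\xi_i'|\theta_i)_i$, and $\Ex|\xi_i-\xi_i'|\ge\frac12\Ex(\xi_i-\xi_i')^2\ge\sigma^2$. Jensen's inequality and the same monotonicity give
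\[
2\,\Ex W_H(\xi)\ge\Ex W_H(\xi-\xi')\ge\sigma^2\,\Ex W_H(\theta).\qedhere
\]
\end{proof}

\subsection{The Price per Agent}
\begin{proof}[Proof of Theorem~\ref{thm.Random}, part i)]
In this proof the hidden factors depend only on $d$ and $c_0$. By Lemmas~\ref{lem.Cells} and~\ref{lem.Plane}, each $Q\in\mathcal P_j$ satisfies $\|W_Q(\rho)\|_4\lesssim|Q|w_j$, where
\[
w_j=4^{j(1-d/2)},\qquad w_j=\sqrt{j+1},\qquad w_j=1
\]
for $d<2$, $d=2$ and $d>2$, respectively. For $d=2$ we used that $Q$ lies in a subsquare of side at most $4^{j+1}$.

Let $j_0$ be the least integer with $\eps^24^{j_0d}\ge1$, so that $4^{j_0}\asymp\eps^{-2/d}$. Call a cell \emph{good} if $s_Q\ge\eps|Q|/2$. On $\mathcal A$, the cell $\V$ is good. Starting from it, repeatedly split a cell of level $j>j_0$ into its subcells of level $j-1$, whenever all of them are good. This ends in a partition of $\V$ into good cells, which we call \emph{final}. By \eqref{eq.Dual} and \eqref{eq.Cell}, $C(\rho)$ is at most a sum over the final cells, in which a cell of level $j$ contributes
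\[
\frac{2W_Q(\rho)^2}{\eps|Q|}+6\cdot4^jW_Q(\rho)\lesssim\frac{W_Q(\rho)^2}{\eps|Q|}+\eps16^j|Q|.
\]

If $j_1\le j_0$, the only final cell is $\V$, and
\begin{align}\label{eq.Final}
\bar C\lesssim w_{j_0}^2/\eps+\eps16^{j_0}.
\end{align}
Otherwise, all final cells have level at least $j_0$. A final cell of level $j>j_0$ has a subcell of level $j-1$ that is not good. There are boundedly many such subcells, each of size $\asymp4^{jd}$. By \eqref{eq.Hoeffding}, a given cell of level $j\ge j_0$ is therefore final with probability $\lesssim\exp(-2c\,4^{j-j_0})$, for some $c=c(d,c_0)>0$. We apply the Cauchy--Schwarz inequality to each cell and use $\sum_{Q\in\mathcal P_j}|Q|=n$ to get
\[
\bar C\lesssim\sum_{j\ge j_0}\big(w_j^2/\eps+\eps16^j\big)\exp(-c\,4^{j-j_0}).
\]
As $w_j\le4^{j-j_0}w_{j_0}$, this again gives \eqref{eq.Final}. There, the first term is $\asymp\Theta_d(\eps)$, and the second is $\asymp\eps^{1-4/d}\lesssim\Theta_d(\eps)$.
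\end{proof}

For the lower bounds we use tent functions. Suppose \eqref{eq.Lower} and \eqref{eq.Upper}, and let $1\le r\le n^{1/d}$. Take a maximal set of vertices $z$ with mutual distances at least $2r$, and put $\tau_z=\max\{r-\dist(z,\cdot),0\}\in\Lip$. The tents have disjoint supports of size at most $c_1r^d$. The balls $B(z,2r)$ cover $\V$, and $\tau_z\ge r/2$ on $B(z,r/2)$. Hence
\begin{align}\label{eq.Tents}
\#\{\text{tents}\}\gtrsim n/r^d,\qquad|\tau_z|^2\gtrsim r^{d+2}.
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm.Random}, part ii)]
Suppose that we have a random $f\in\Lip$ and positive numbers $w,D$ with
\begin{align}\label{eq.Witness}
0\le f\le D,\qquad-\Ex\,\xi^Tf\ge nw,\qquad w\ge2\eps D.
\end{align}
Take $\phi$ as in \eqref{eq.Test}, with $h=w/(2\eps)\ge D$, and let $q=-\sum_i\rho_i\phi_i^2$. Then $q\le3nh^2$ always, and
\[
\Ex q\ge n(-\eps h^2-2\eps hD+2hw)\ge n\eps h^2.
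\]
On $\mathcal A$ we have $C(\rho)\ge q$. Since $n\ge\eps^{-3}$, \eqref{eq.Hoeffding} gives, for small $\eps$,
\[
\bar C\ge h^2\big(\eps-3\exp(-1/(8\eps))\big)\ge w^2/(8\eps).
\]
It remains to construct $f$ with $w^2/\eps\asymp\Theta_d(\eps)$.

For $d>2$, let $f_i=1$ if $\xi_i<0$ and $f_i=0$ otherwise. Then $-\Ex\xi_if_i=\frac12\Ex|\xi_i|\gtrsim1$, so \eqref{eq.Witness} holds for small $\eps$ with $D=1$ and $w\asymp1$.

For $d<2$, let $f$ be the sum of the tents with $\xi^T\tau_z<0$. It equals their pointwise maximum, so it lies in $\Lip$. By \eqref{eq.Moments} and \eqref{eq.Tents},
\[
-\Ex\,\xi^Tf=\tfrac12\sum_z\Ex|\xi^T\tau_z|\ge c\,n\,r^{1-d/2}
\]
for some $c\asymp1$ with $c\le1$. Choose $r=(c/(2\eps))^{2/d}$, which lies in $[1,n^{1/d}]$ for small $\eps$. Then \eqref{eq.Witness} holds with $D=r$ and $w=cr^{1-d/2}=2\eps r$, and $w^2/\eps\asymp\eps^{1-4/d}$.

For the square grid, let $m=\lfloor\eps^{-1/2}\rfloor$. Place $\gtrsim n/m^2$ subsquares $H$ of side $m$ at mutual distances at least $4m$. On each, let $f$ be a $1$-Lipschitz function with average $2m$, chosen from the indices in $H$, such that
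\[
-\sum_{i\in H}\xi_i(f_i-2m)=W_H(\rho).
\]
Its values lie in $[0,4m]$, so $f$ is $1$-Lipschitz on the union of the subsquares. Extend it to $\V$ and truncate to $[0,4m]$. The result is independent of the indices outside the subsquares. By Lemma~\ref{lem.Plane},
\[
-\Ex\,\xi^Tf=\sum_H\Ex W_H(\rho)\gtrsim n\sqrt{\log m}.
\]
Thus \eqref{eq.Witness} holds for small $\eps$ with $D=4m$ and $w\asymp\sqrt{\log(1/\eps)}$.
\end{proof}

The bound on the price per agent relies on unequal gains. A uniform gain has to cope with the worst neighborhood in the network, which is the rare-region effect of Lifshitz \cite{Lifshitz1964}.

\begin{prop}\label{prop.Uniform}
Let Assumption~\ref{assump.2}, \eqref{eq.Lower} and \eqref{eq.Upper} hold, with $\eps\le\sigma^2/2$. With probability tending to one as $n\to\infty$, every passivating $\beta$ satisfies $\max_e\beta_e\gtrsim(\log n)^{2/d}$.
\end{prop}
\begin{proof}
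We have $\Ex\max\{-\rho_i,0\}=\frac12(\Ex|\rho_i|-\eps)\ge\sigma^2/4$. Hence $\Prob(\rho_i\le-p)\ge p$ for $p=\sigma^2/8$. Define $r$ by $p^{c_1r^d}=n^{-1/2}$, so that $r\asymp(\log n)^{1/d}$. For each tent, the event that $\rho_i\le-p$ on its whole support has probability at least $n^{-1/2}$. These events are independent, and there are $\gtrsim n/\log n$ of them, so one occurs with probability tending to one. By \eqref{eq.Upper} the degrees are at most $c_1$, so at most $c_1^2r^d$ edges meet that support. Therefore
\[
0<\tau_z^T(R+L_\beta)\tau_z\le-p|\tau_z|^2+c_1^2r^d\max_e\beta_e,
\]
and \eqref{eq.Tents} gives $\max_e\beta_e\gtrsim r^2$.
\end{proof}

\section{Case Studies}\label{sec.Case}
The traffic model in \cite{Sharf2019} has attentive and drowsy drivers. After a rescaling of the input, their indices are $+1$ and $-1$. We use unit lengths and compare three situations.

Suppose first, as in that paper, that the graph is complete, with $n_+$ attentive and $n_-$ drowsy drivers, where $n_+>n_->0$. Consider the plan with $a_{ij}=1/n_-$ and $b_{ij}=1/n_+$ for all pairs. Consider also the function $\phi$ equal to $n_-/(n_+-n_-)$ on attentive drivers and to $n_+/(n_+-n_-)$ on drowsy ones. They give the same value in \eqref{eq.Primal} and \eqref{eq.Dual}, so
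\[
C(\rho)=\frac{n_+n_-}{n_+-n_-}.
\]
The same $\phi$ shows that a uniform passivating gain must exceed $1/(n_+-n_-)$. For $n_+=67$ and $n_-=33$, a uniform design uses $4950$ links and a total gain above $145$. Theorem~\ref{thm.Transport} gives a design with $99$ links and a total gain below $65.1$.

Suppose next that the vehicles drive in one lane, so that $\G$ is a path, and that each driver is drowsy independently with probability $(1-\eps)/2$, for a small $\eps$. By Proposition~\ref{prop.Uniform}, with high probability a uniform gain must grow at least like $\log^2n$. By Theorem~\ref{thm.Random}, the price per vehicle is of order $\eps^{-3}$ for all $n\ge\eps^{-3}$. If the task is velocity agreement with integral controllers, the law \eqref{eq.Law} pays at most this price on average, without being told which drivers are drowsy. The same population on a square grid pays only $\eps^{-1}\log(1/\eps)$ per agent, up to constant factors.

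Lastly, suppose that all $n=2m+1$ drivers in the lane are drowsy, and that only the middle vehicle measures its own velocity. One such vehicle makes passivation possible \cite{Sharf2019}, but Corollary~\ref{cor.Hybrid} puts the price at $2\sum_{k\le m}k^2=(n^3-n)/12$. If the lane is instead divided into blocks of odd length $b$, each with a self-sensing vehicle in the middle, the price per vehicle is $(b^2-1)/12$.

\section{Conclusion}\label{sec.Conc}
For agents known through passivity indices with a positive sum, we identified the price of network passivation as a transport cost. The same number governs the least total gain, the least worst-case loss from regularization, and the least average of nonnegative time-varying gains. A local law attains it when the target relative outputs are known. For independent bounded indices with a positive mean, the price per agent is bounded independently of the graph, and we found how its growth near the threshold depends on the dimension.

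All optimality statements are in the worst case over the agents with given indices, and we have not priced dynamic filters on the edges. It remains open to extend \eqref{eq.Law} to unknown, clustered steady-states. We have also not identified the constants in Theorem~\ref{thm.Random}. The recent exact asymptotics for planar matching \cite{Armegioiu2026,Huang2026} may help to find the one for $d=2$.

\end{document}
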